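# Active Seriation beyond Uniform Separation: Lower Bounds and a Transition at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheshire and Issartel showed that $n$ items can be ordered from about $\rho n\ln n$ noisy similarity queries, where $\rho=\sigma^2/\Delta^2$, provided the whole Robinson matrix is $\Delta$-separated. We determine how far this guarantee extends when only an unknown subset of $s$ items is separated. Up to logarithmic factors, the number of queries necessary and sufficient to order $\alpha s$ items is
$$\frac{n^2}{s}+\rho\Big(n+\frac{n^2}{s^{\kappa}}\Big),$$
with $\kappa=3$ for $0<\alpha<1/2$, $\kappa=2$ for $1/2<\alpha<1$, and $\kappa=1$ for $\alpha=1$. The lower bounds hold for all adaptive algorithms and are matched in polynomial time. We also show that finding a $\Delta$-maximal subset requires quadratically many queries, contrary to a guarantee stated in their paper.

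## 1 Introduction

Seriation is the task of arranging items on a line so that similar items end up close together [10]. Cheshire and Issartel [4] introduced its active version, in which the learner chooses the similarities to observe. When neighboring entries of the similarity matrix all differ by at least $\Delta$, and the noise level is $\sigma\ge\Delta$, they showed that the optimal budget is of order $(\sigma/\Delta)^2n\ln n$.

A single pair of near-duplicate items breaks this assumption. For general matrices, [4, Section 4.4] proposes to order a subset of well-separated items with the same budget, and the use of more global structure is left there as an open question. Their greedy procedure gives no guarantee on the size of the subset. If its first two items are near-duplicates, it discards all the others, even when $n-1$ items are separated.

**Problem setup.** We assume that some unknown set of $s$ items is $\Delta$-separated. The learner must list $\alpha s$ items in their correct order. It may choose any items, inside or outside that set.

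**Contribution.** We determine the sample complexity up to logarithmic factors, for every fixed $\alpha\ne1/2$ and at every noise level. Write $\rho=\sigma^2/\Delta^2$. For similarities in $[0,1]$ and constant $\sigma$, one has $\rho\gtrsim s^2$, and the result reads as follows, with logarithms omitted.

| Fraction to be ordered | Sample complexity | The budget $\rho n$ of [4] suffices iff |
|---|---|---|
| $0<\alpha<1/2$ | $\rho(n+n^2/s^3)$ | $s\gtrsim n^{1/3}$ |
| $1/2<\alpha<1$ | $\rho(n+n^2/s^2)$ | $s\gtrsim n^{1/2}$ |
| $\alpha=1$ | $\rho n^2/s$ | $s\gtrsim n$ |

Thus, for $s\le n^{1/3}$, ordering $0.51s$ items costs about $s$ times more than ordering $0.49s$ items, whereas ordering $0.49s$ items costs about the same as ordering $0.01s$.

### 1.1 Related work

**Seriation.** The batch problem, in which the entire matrix is observed, is studied in [1, 3, 7]. The closest work is [4], from which we take the observation model, the three-item test and the idea of growing a list by insertions. Its lower bounds are nearly linear in $n$. We know of no earlier bounds in terms of the largest separated subset.

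**Planted structures.** Adaptive pair queries have been analyzed for planted cliques [9] and noisy clustering [8]. Hiding a single block of $s$ items, as for planted cliques, only gives a bound of order $(n^2/s^2)(1+\rho/s^2)$ here. We gain a further factor of nearly $s$ by adding decoy blocks.

**Moment matching.** The decoys use the moment-matching method developed for counting distinct elements [11, 14]. Lemma B.3 is a version of the known dual polynomial for OR [13], read as a pair of indistinguishable distributions as in [2]. Our task is to make it work against adaptive, noisy pair queries, which give partial information about many items at once.

**Interval structures.** Our localization step adapts the overlap components of [5] to noisy data, and bounds their total size by a heavy–light argument [12].

## 2 Problem setup

### 2.1 Similarity matrix and separated subsets

The $n$ items carry a latent ordering $\pi$, defined up to reversal. For items, $u<v$ means $\pi_u<\pi_v$, and intervals $[u,v]$ refer to this ordering. Given the symmetric similarity matrix $M$ and $\Delta>0$, set $D=-M/\Delta$. As in [4], $M$ is *pre-R*:
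$$D(u,w)>\max\{D(u,v),D(v,w)\}\qquad\text{whenever }u<v<w.$$

**Definition 2.1.** A set $S$ is *$\Delta$-separated* if $D(u,w)\ge\max\{D(u,v),D(v,w)\}+1$ for all $u<v<w$ in $S$. We write $\mathcal M_{\Delta,s}$ for the class of pre-R matrices having such a set of size $s$.

This is the separation used in the proofs of [4], whose displayed formula for the minimal gap omits some boundary differences.

### 2.2 Observation model and sample complexity

An algorithm adaptively queries $T$ pairs of distinct items. Each answer is the corresponding entry of $M$ plus independent, centered, $\sigma$-sub-Gaussian noise. The algorithm knows $(n,s,\Delta,\sigma)$ and may be randomized. It outputs a list of $k=\lceil\alpha s\rceil$ distinct items, and *succeeds* if this list is increasing or decreasing.

Let $T^\star_\alpha$ be the smallest budget for which some algorithm succeeds with probability at least $9/10$ on every $M\in\mathcal M_{\Delta,s}$ and every such noise. We fix $\alpha\in(0,1]$ and assume throughout that
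$$n\ge n_0(\alpha),\qquad \ln^3n\le s\le n/\ln^3n .$$
Constants may depend on $\alpha$ only. The ratio $\rho=\sigma^2/\Delta^2>0$ is arbitrary, and $\lambda=\log_2n$.

## 3 Seriation procedure

To *measure* an entry of $D$ at precision $\eta$ is to average $\lceil12\rho\ln n/\eta^2\rceil$ fresh observations and form the confidence interval of radius $\eta$. The data *show* that one entry is smaller than another if one of its intervals lies strictly below one of the other's. At precision $\eta$, accurate measurements show any difference larger than $4\eta$. Random draws are uniform, with replacement.

**The case $\alpha=1$.** Draw $\lceil9n\ln n/s\rceil$ items, called pivots, and measure their rows at precision $1/5$. For each pair $(l,r)$ of pivots, keep the items $u$ for which one of $D(l,r),D(l,u),D(r,u)$ is shown to exceed the other two. This places $u$ before $l$, between $l$ and $r$, or after $r$. On each of these three zones, $D(l,\cdot)$ is monotone. In each zone, sort a largest set of items with disjoint confidence intervals for $D(l,\cdot)$, and concatenate the results with $l$ and $r$. Return $s$ items from the longest list obtained.

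For $\alpha<1$, let $\epsilon=(1-\alpha)/4$ if $\alpha>1/2$, and $\epsilon=(1-2\alpha)/4$ if $\alpha<1/2$. Set
$$\eta=\Big\lfloor\min\Big\{\sqrt{n/s},\ \frac{\epsilon s}{5000\lambda}\Big\}\Big\rfloor\ge1,\qquad b=44\eta\le\frac{\epsilon s}{110\lambda}.\tag{1}$$

**(i) Localization.** Measure the rows of $\lceil3n\ln n/(\epsilon s)\rceil$ random pivots at precision $\eta$. From these data, compute the *charts* $(U,\prec)$ defined in Appendix A.2. Each is a set of items with a coarse order relation. Discard charts with $|U|<k$, and treat the others separately.

**(ii) Certified insertion.** For $x,y\in U$, write $x\lessdot y$ if $x\prec y$, or if some *witness* $p\in U\setminus\{x,y\}$ satisfies one of the following:

- $p\prec y$, and the data show $D(p,x)<D(p,y)$;
- $x\prec p$, and the data show $D(p,y)<D(p,x)$.

Maintain a *chain* $c_1\lessdot\dots\lessdot c_m$. To *saturate* it is to insert items, at the ends or between consecutive elements, for as long as this is possible. Start by saturating the empty chain. Stop as soon as some chain has $k$ items.

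**(iii) Refinement for $\alpha>1/2$.** Draw $\lceil6|U|\ln n/s\rceil$ pivots from $U$. For each pivot $p$ in turn, measure $D(p,\cdot)$ on the chain at precision $1/10$. Then repeatedly draw $x\in U$, measure $D(p,x)$ at that precision, and insert $x$ if possible. Drawing $p$ counts as a failure. Move to the next pivot after $\lceil4|U|\ln n/(\epsilon s)\rceil$ consecutive failures.

**(iv) Refinement for $\alpha<1/2$.** Let $g$ run through the powers of two in $[1,b]$ in decreasing order, and put $N_g=\epsilon s/(4g\lambda)$. At scale $g$, perform $\lceil2s/N_g\rceil$ rounds. In each round, draw $\lceil100s\ln n/N_g\rceil$ pivots *from the current chain*, measure their rows on $U$ at precision $g/5$, and saturate.

## 4 Performance analysis

Let $\kappa=3$, $2$ or $1$ according as $\alpha<1/2$, $1/2<\alpha<1$ or $\alpha=1$, and put
$$\Psi=\frac{n^2}{s}+\rho\Big(n+\frac{n^2}{s^\kappa}\Big).$$

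### 4.1 Upper bounds

**Theorem 4.1 (Upper bound).** *Let $\alpha\ne1/2$. For every $M\in\mathcal M_{\Delta,s}$, the procedure of Section 3 succeeds with probability at least $1-1/n$ within $T=C\Psi\ln^6n$ queries. Its running time is polynomial in $n$ and $T$.*

The proof is in Appendix A.

### 4.2 Lower bounds

**Theorem 4.2 (Lower bounds).** *Suppose that, under $\mathcal N(0,\sigma^2)$ noise, an algorithm with budget $T$ succeeds with probability at least $9/10$ on every $M\in\mathcal M_{\Delta,s}$. Then:*

*(a) $\displaystyle T\ge\frac{c\,n^2}{s\ln^8n}\Big(1+\frac{\rho}{s^2}\Big)$;*

*(b) $T\ge c(1+\rho)n$;*

*(c) if $k>\lceil s/2\rceil$, then $\displaystyle T\ge\frac{c'(1+\rho)\,n^2}{s\,(s-k+1)}$, where $c'>0$ is an absolute constant.*

The proof is in Appendix B.

**Why one half?** Consider a large class of nearly identical items. Two separated items can hide in it, one at each end, and be visible only in the corner entries of the blocks of $M$. This gives (c). Three cannot hide in this way. If two classes each contain three separated items, the Robinson inequalities force an endpoint of one class to reveal a difference within the other. Step (iv) exploits this fact through Lemma A.2.

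### 4.3 Sample complexity

**Corollary 4.3.** *For every $\alpha\in(0,1]\setminus\{1/2\}$,*
$$c\,\Psi/\ln^8n\ \le\ T^\star_\alpha\ \le\ C\,\Psi\ln^6n .$$

### 4.4 Maximal subsets

A set is *$\Delta$-maximal* if it is $\Delta$-separated and adding any item makes it not $\Delta$-separated. The theorem in [4, Section 4.4] asserts that $O(\rho n\ln n)$ queries suffice to find such a set when $\rho\ge1$. As stated, this cannot hold.

**Proposition 4.4.** *An algorithm that returns a $\Delta$-maximal set with probability at least $9/10$ on every pre-R matrix needs $T\ge c(1+\rho)n^2$ under Gaussian noise. This remains true if $\pi$ is known and the returned set itself need only be $\Delta/2$-separated.*

The obstacle is to guarantee that the returned set is separated (Appendix B.5). The results of [4] under uniform separation are unaffected.

## 5 Discussion

**Noise regimes.** The term $n^2/s$ survives as $\sigma\to0$. For constant $\rho$, a nearly linear budget therefore guarantees no fixed fraction of $s$ unless $s$ is itself nearly linear in $n$. The transition at one half appears when the noise is large compared with $\Delta$.

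**Future directions.** We have not optimized the logarithmic factors. The exact boundary $k=\lceil s/2\rceil$ remains open, as does the tightness of Theorem 4.2(c) for $1\ll s-k\ll s$. Unlike the main algorithm of [4], our procedure uses the model parameters.

## References

[1] J. Atkins, E. Boman, B. Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM J. Comput.*, 1998.

[2] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[3] T. Cai, R. Ma. Matrix reordering for noisy disordered matrices: optimality and computationally efficient algorithms. *IEEE Trans. Inf. Theory*, 2024.

[4] J. Cheshire, Y. Issartel. Active seriation: efficient ordering recovery with statistical guarantees. arXiv:2603.15336.

[5] D. Fulkerson, O. Gross. Incidence matrices and interval graphs. *Pacific J. Math.*, 1965.

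[6] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.

[7] Y. Issartel, C. Giraud, N. Verzelen. Minimax optimal seriation in polynomial time. arXiv:2405.08747.

[8] A. Mazumdar, B. Saha. Clustering with noisy queries. arXiv:1706.07510.

[9] M. Rácz, B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050.

[10] W. Robinson. A method for chronologically ordering archaeological deposits. *American Antiquity*, 1951.

[11] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

[12] D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

[13] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[14] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

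## A Proof of Theorem 4.1 (Upper Bounds)

By Hoeffding's inequality, each measurement misses its precision with conditional probability at most $2n^{-6}$. We analyze the run in which all errors are clipped to their precision. That run makes at most $n^3$ measurements, so it agrees with the real run except with probability $2n^{-3}$. The real run is aborted if it exhausts its budget. Fix a separated set $S=\{x_1<\dots<x_s\}$.

### A.1 The case $\alpha=1$

Except with probability $2n^{-3}$, the pivots include an element $l$ of the first half of $S$ and an element $r$ of the second. For this pair, all other elements of $S$ are placed in their zones, and their confidence intervals are disjoint within each zone. The list thus has at least $s$ items. Every list is correctly ordered, and the cost is $O(\lambda(1+\rho\lambda)n^2/s)$.

### A.2 Localization

**Proposition A.1.** *The charts satisfy $\sum|U|\le n\lambda$. In each chart, after possibly reversing $\pi$, $x\prec y$ implies $x<y$. Except with probability $2n^{-3}$, some chart contains a set $S'\subseteq S$ with $|S'|\ge(1-2\epsilon)s-6b$ such that, for $x<y$ in $U$,*
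$$|[x,y]\cap S'|>b\quad\Longrightarrow\quad x\prec y.\tag{2}$$

*Proof.* We define the charts along the way.

*Step 1: rulers.* For distinct pivots $l,r$ and $u\notin\{l,r\}$, let
$$\psi(u)=\hat D(l,r)-\max\{\hat D(l,u),\hat D(r,u)\},\qquad\phi(u)=\hat D(l,u).$$
Put $I=\{\psi>2\eta\}$ and $I'=\{\psi>4\eta\}$, and ignore the pair if $I'$ is empty. Orient the ordering so that $l<r$. All items of $I$ lie between $l$ and $r$. By monotonicity of $D(l,\cdot)$ and $D(r,\cdot)$, any item between two items of $I'$ belongs to $I$.

Choose a maximal subset of $I'$ whose $\phi$-values are pairwise more than $4\eta$ apart. Sorted by $\phi$, these *marks* satisfy $f_0<\dots<f_K$. For $u\in I$, let $h(u)$ be the index of a mark nearest to $u$ in $\phi$-value. Then $\phi(u)$ is more than $2\eta$ above the value of the previous mark and more than $2\eta$ below that of the next. With $f_{-1}=-\infty$ and $f_{K+1}=+\infty$, this gives
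$$f_{h(u)-1}<u<f_{h(u)+1}.\tag{3}$$
In particular,
$$h(v)\ge h(u)+2\quad\Longrightarrow\quad u<v.\tag{4}$$
Call $(I,h)$ a *ruler*. Note that $[f_0,f_K]\subseteq I$ and $h(f_i)=i$.

*Step 2: components.* Two rulers are *linked* if some items $u,v$ lie in both domains and satisfy, in both rulers,
$$1\le h(u),h(v)\le K-1,\qquad|h(u)-h(v)|\ge3.$$
By (4), such a pair reveals whether the rulers have the same direction. In each connected component of the link graph, give all rulers a common direction, replacing $h$ by $K-h$ where needed.

We extend each $h$ to the union of the domains in its component, preserving (3). For an item $x$, proceed along a spanning tree from a ruler whose domain contains $x$. Suppose that $h'(x)$ is defined, that $(I,h)$ is linked to $(I^\circ,h')$ by $u<v$, and that $x\notin I$. Then $x\notin[f_0,f_K]$, whereas $f_0<u<v<f_K$.

- If $h'(x)\ge h'(u)+2$, then $x>u$. Hence $x>f_K$, and we set $h(x)=K$.
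- Otherwise $h'(v)\ge h'(x)+2$, so $x<v$. Hence $x<f_0$, and we set $h(x)=0$.

Define $x\prec y$ if $h(y)\ge h(x)+2$ for some ruler of the component. By (4), this implies $x<y$.

*Step 3: the sets $U$.* For each ruler, put
$$J=[f_1,f_{K-1}],\quad \hat J=\{z\in I:2\le h(z)\le K-2\},\quad V(u)=\{z\in I:|h(z)-h(u)|\le4\}.$$
By (3), $\hat J\subseteq J$, and $1\le h\le K-1$ on $J$. The ruler *retains* $u\in I$ if $6\le h(u)\le K-6$ and $|V(u)|\le|\hat J|/2$. The chart of a component consists of all items retained by its rulers.

Suppose that two unlinked rulers, indexed by $1$ and $2$, retain $u$. Write $J_1\cap J_2=[x,y]\ni u$. Since $x,y$ do not link them, we may assume $|h_2(x)-h_2(y)|\le2$. By (4), $[x,y]\subseteq V_2(u)$. Hence $2\le h_2(x),h_2(y)\le K_2-2$, so neither $x$ nor $y$ is an endpoint of $J_2$. It follows that $J_1=[x,y]$ and $|J_1|\le|J_2|/2$.

For rulers from different components that retain $u$, the sizes $|J|\in[2,n]$ thus differ pairwise by a factor of at least two. So $u$ belongs to at most $\lambda$ charts.

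*Step 4: the good chart.* Except with probability $2n^{-3}$, there are pivots $l=x_a$ and $r=x_{a'}$ among the first and the last $\lceil\epsilon s\rceil$ elements of $S$, respectively. For their ruler, $x_i\in I'$ whenever $a+6\eta<i<a'-6\eta$. Thus $|S\cap I'|\ge(1-2\epsilon)s-14\eta$.

By maximality of the marks, each $x\in I'$ satisfies $|D(l,x)-\phi(f_{h(x)})|\le5\eta$. Each value of $h$ is therefore taken by at most $10\eta+1\le11\eta$ elements of $S\cap I'$.

The first retention condition excludes at most $12$ values of $h$. If $u,u'$ pass it but fail the second, then $V(u)$ and $V(u')$ each contain more than half of $\hat J$, so $|h(u)-h(u')|\le8$. This excludes at most $9$ further values. The retained part $S'$ of $S\cap I'$ hence has at least $(1-2\epsilon)s-245\eta\ge(1-2\epsilon)s-6b$ elements.

Finally, if $x<y$ and $x\not\prec y$, then $h(y)\le h(x)+1$. By (4), $h$ takes at most four values on $[x,y]\cap S'$. This set has at most $44\eta=b$ elements, which proves (2). ∎

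Since $\eta^{-2}=O(s/n+\lambda^2/s^2)$, localization costs $O(\lambda n^2/s+\rho\lambda^2n+\rho\lambda^4n^2/s^3)$.

In every chart, $x\lessdot y$ implies $x<y$. Indeed, if $y<x$, then $p<y$ forces $D(p,y)<D(p,x)$, and $x<p$ forces $D(p,x)<D(p,y)$. All chains are therefore correctly ordered, and it remains to show that one reaches length $k$.

Work in the good chart, which is not discarded since $|S'|\ge\alpha s$. From the first saturation on,
$$\text{every interval that avoids the chain contains at most }2b\text{ elements of }S'.\tag{5}$$
Otherwise, by (2), its $(b+1)$-th element of $S'$ could have been inserted.

### A.3 Refinement for $\alpha>1/2$

As $|S'|\ge s/2$, some pivot $p$ lies in $S'$, except with probability $n^{-3}$. Suppose that, while $p$ is in use, the chain has $m<\alpha s$ elements. Set aside the following elements $x\in S'$:

- $p$, and those with at most $2b$ elements of $S'$ strictly between $p$ and $x$;
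- those with $|D(p,x)-D(p,c)|<1/2$ for some chain element $c$ on the same side of $p$.

There are at most $4b+3$ of the first kind. By separation, there are at most $m$ of the second. At least $(1-\alpha-2\epsilon)s-13b\ge\epsilon s$ elements remain.

Let $x$ be one of them, say $x>p$. By (5), its predecessor $c$ in the chain satisfies $p<c<x$. Once $D(p,x)$ is measured, the data show $D(p,c)<D(p,x)$. Since $p\prec x$ by (2), we get $c\lessdot x$. Likewise $x\lessdot c'$ for its successor $c'$, if there is one. The case $x<p$ is symmetric.

Each draw thus gives an insertion with probability at least $\epsilon s/|U|$. The pivot is abandoned before the chain reaches length $k$ with probability at most $sn^{-4}$.

A chart uses $O(|U|\lambda/s)$ pivots and makes at most $s$ insertions. It therefore needs $O(|U|\lambda+|U|^2\lambda^2/s^2)$ measurements. Over all charts, the cost is $O\big((1+\rho)\lambda^4(n+n^2/s^2)\big)$.

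### A.4 Refinement for $\alpha<1/2$

Let $S''=S'\cap[c_1,c_m)$, for the chain obtained after the first saturation. By (1) and (5), $|S''|\ge|S'|-4b-1\ge(1-3\epsilon)s$. A *gap* is an interval $[c,c')$ between consecutive elements of the current chain. Its *weight* is $|[c,c')\cap S''|\le2b+1$. It is *$g$-heavy* if its weight exceeds $2g$.

**Lemma A.2.** *Suppose that a round at scale $g$ starts with $N\ge N_g$ gaps that are $g$-heavy. Except with probability $2n^{-4}$, the procedure stops or inserts at least $N/2$ items during this round.*

*Proof.* In each heavy gap, choose a *center*: an element of $S''$ with at least $g$ elements of $S''$ on each side within the gap. Call two heavy gaps *far* if more than $b/(2g)$ heavy gaps lie between them. Each heavy gap is far from all but at most $b/g+3\le4b/g$ heavy gaps, itself included. By (1), $4b/g\le3N/20$.

Take far gaps $[a,a')<[c,c')$ with centers $x,y$. By (2), $u\prec v$ for all $u\le a'$ and $v\ge c$ in $U$. Let $x^-,y^-$ be the first elements of $S''$ in the two gaps. Separation gives
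$$D(a,y)\ge D(x^-,y)\ge D(x,y^-)+2g\ge D(x,c)+2g.$$
Equivalently,
$$\big[D(a,y)-D(a,c)\big]+\big[D(c,a)-D(c,x)\big]\ge2g.$$
If the first bracket is at least $g$, then measuring the row of $a$ certifies $c\lessdot y$. Otherwise, measuring the row of $c$ certifies $a\lessdot x$. So in every far pair, one gap supplies a chain element that is a *left witness* for the center of the other. The mirror argument with $a',c'$ supplies a *right witness*, certifying $x\lessdot a'$ or $y\lessdot c'$.

Suppose that $t$ heavy gaps have fewer than $N/20$ left witnesses each. Counting far pairs among them gives $t(t-3N/20)/2\le tN/20$, so $t\le N/4$. The same holds for right witnesses. Hence at least $N/2$ heavy gaps have at least $N/20$ witnesses of each kind.

The chain has at most $s$ elements, so the pivots miss any given one of these witness sets with probability at most $n^{-5}$. If none is missed, all these centers become insertable, and saturation splits each of their gaps. ∎

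There are at most $16b\lambda/\epsilon+\lambda\le s$ rounds, so the conclusion of the lemma holds whenever it applies, except with probability $2n^{-3}$. Assume this, and suppose that the chain never reaches length $k$. At some time during each scale $g$, there must then be fewer than $N_g$ gaps that are $g$-heavy. Otherwise that scale would insert $s$ items.

Let $W_g$ be the total weight of the $g$-heavy gaps. It never increases. At the time just mentioned,
$$W_g\le W_{2g}+4gN_g=W_{2g}+\epsilon s/\lambda.$$
At the largest scale, $W_{2g}=0$. There are at most $\lambda$ scales, so $W_1\le\epsilon s$ at the end. All remaining weight lies in gaps of weight at most two. Hence
$$2m\ge|S''|-\epsilon s\ge(1-4\epsilon)s=2\alpha s,$$
a contradiction.

Scale $g$ makes $O(g^2\lambda^3|U|)$ measurements, each costing $O(1+\rho\lambda/g^2)$. Over all scales and charts, the cost is $O(\lambda^4nb^2+\rho\lambda^6n)$. Since $b^2=O(n/s)$, Theorem 4.1 follows. ∎

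## B Proofs of Theorem 4.2 and Proposition 4.4 (Lower Bounds)

### B.1 Preliminaries

In the units of $D$, the noise is $\mathcal N(0,\rho)$. Consider two environments with the same hidden random variables, whose mean answers may depend on these variables and on the history. Let $\delta_t$ be the difference between their means at query $t$. Let $P,Q$ be the joint laws of the hidden variables and the run. The next lemma is standard; see [6] for the chain rule.

**Lemma B.1.** *(i) If $|\delta_t|\le w$ and $\nu=\mathbb E_Q\#\{t:\delta_t\ne0\}$, then $\mathrm{TV}(P,Q)\le\min\{\nu,\ w\sqrt{\nu/(4\rho)}\}$.*

*(ii) If $\sum_t\delta_t^2\le\rho$ always, then $P(E)\le\sqrt{e\,Q(E)}$ for every event $E$.*

*Proof.* For (i), the first bound follows by coupling the runs until their means differ. The second follows from $\mathrm{KL}(Q\|P)\le\nu w^2/(2\rho)$ and Pinsker's inequality. For (ii), $(dP/dQ)^2$ is the likelihood ratio for the shifts $2\delta_t$, multiplied by $\exp(\sum_t\delta_t^2/\rho)$. Its mean under $Q$ is thus at most $e$, and Cauchy–Schwarz applies. ∎

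For constant $w$, a total variation distance bounded away from zero therefore forces $\nu\gtrsim1+\rho$.

**Ties.** We may use any matrix $D$ that has a separated set of size $s$ and satisfies the Robinson inequalities weakly, together with any compatible ordering $\pi$. Indeed, $D(u,v)+\zeta|\pi_u-\pi_v|$ satisfies them strictly and keeps separated sets separated. By Lemma B.1(i), the success probability converges as $\zeta\to0$.

**Block instances.** Partition the items into blocks, and give each item a position $z_u\in\{0,\dots,s-1\}$. Set $D(u,v)=|z_u-z_v|$ within a block and $D(u,v)=s$ otherwise. Call the instance *full* if some block occupies all $s$ positions. That block then contains a separated set of size $s$. Call a list *proper* if it lies in one block and its positions are distinct.

**Lemma B.2.** *On a full instance, the output is proper with probability at least $4/5$.*

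*Proof.* Draw a compatible ordering by permuting the blocks, orienting each block and breaking ties, all uniformly at random. This draw is independent of the output. An improper list of $k\ge4$ items is monotone with probability at most $1/2$, because one of the following involutions always destroys its monotonicity.

- If the list has two items with the same block and position, swap them.
- Otherwise, if it has two items in one block and an item outside, reverse that block.
- Otherwise, exchange two of the blocks it meets.

Hence $9/10\le1-\frac12P(\text{improper})$. ∎

**Slots and bits.** Let $w=\lceil4/\alpha\rceil$. In Sections B.2 and B.3, positions are determined by a *slot* $i\in\{0,\dots,s-1\}$ and a *bit*. An item has position $i$ if its bit is $1$, and the *base position* $w\lfloor i/w\rfloor$ otherwise. There are $\lceil s/w\rceil\le\alpha s/2$ base positions.

**Lemma B.3** (cf. [2, 13]). *For an integer $L\ge1$, let $B=\lceil28/\alpha\rceil L^2$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^B$ with the same marginals on every $L$ coordinates, such that $\mu_0(\mathbf 0)\ge1-\alpha/4$ and $\mu_1(\mathbf 0)=0$.*

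A proof is included in Appendix C.

### B.2 Proof of Theorem 4.2(a)

Take $L=2\lceil4\ln n\rceil$, with $B=O(\ln^2n)$ as in Lemma B.3. Put
$$H=\Big\lfloor\frac n{2sB}\Big\rfloor\gtrsim\ln n,\qquad\tau=\Big\lfloor\frac{\rho}{B^2s^2}\Big\rfloor.$$
Since $\tau+1\ge\frac12\big(1+\rho/(B^2s^2)\big)$, it suffices to derive a contradiction from
$$T\le\frac{Hn(\tau+1)}{250B}.\tag{6}$$

**The instance.** There are $H$ blocks. Each has $s$ slots, and each slot has $B$ *roles*. Assign the roles to distinct items uniformly at random. The other items, at least $n/2$ in number, form singleton blocks. Under $P_0$, the bit vectors of all slots are independent with law $\mu_0$. Under $P_1$, the slots of block 1 use $\mu_1$ instead, so the instance is full.

Let $E$ be the event that the output lies in block 1. By symmetry, $P_0(E)\le1/H$. By Hoeffding's inequality, a block drawn from $\mu_0$ occupies at least $\alpha s$ positions with probability at most $e^{-\alpha^2s/8}=o(1/n)$. With Lemma B.2, this gives
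$$P_0(E)=o(1),\qquad P_1(E)\ge4/5-o(1).\tag{7}$$

A query is *internal* if both its items are in block 1. An item is *exposed* once it has appeared in more than $B\tau$ internal queries, counting the current one. Let $\mathcal B$ be the event that some slot of block 1 ends with more than $L$ exposed items.

**Step 1: without $\mathcal B$, the two laws are nearly indistinguishable.** Define $\tilde P_0,\tilde P_1$ by answering every query as if the unexposed items of block 1 had bit $0$. This changes at most $sB\cdot B\tau\le\rho/s$ means, each by at most $2w$. By Lemma B.1(i), $\mathrm{TV}(P_i,\tilde P_i)\le w/\sqrt s=o(1)$.

Fix an assignment of roles and a run outside $\mathcal B$. In the modified environments, its likelihood depends on at most $L$ bits in each slot of block 1. Which bits these are is determined by the assignment and the run. By Lemma B.3, averaging over the bits gives the same likelihood under $\tilde P_0$ and $\tilde P_1$. Thus these laws give equal probabilities to $E\setminus\mathcal B$, and also to $\mathcal B$. Therefore
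$$P_1(E)\le P_0(E)+P_0(\mathcal B)+o(1).\tag{8}$$

**Step 2: an auxiliary environment for one slot.** Let $\mathcal G$ be the event that at most $20T/H$ queries involve an item of block 1. By symmetry and Markov's inequality, $P_0(\mathcal G)\ge9/10$.

Fix a slot of block 1, and call its $B$ items the *holders*. They start *asleep*. Let $\mathcal W$ be the current set of items of block 1 other than sleeping holders. After each query is chosen, and before it is answered, perform the following tests, which serve only for the analysis.

1. *Pair test.* If this pair is being queried for the $(\tau+1)$-th time, test it. If both its items are sleeping holders, they wake up.
2. *Item tests.* While some untested item outside $\mathcal W$ is joined to $\mathcal W$ by more than $\tau$ of the queries chosen so far, test the one with the smallest label. If it is a holder, it wakes up.

When an answer is given, a sleeping holder has been queried at most $\tau$ times with $\mathcal W$, and at most $\tau$ times with each other sleeping holder. It has thus appeared in at most $B\tau$ internal queries. In particular, exposed holders are awake.

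Define $Q$ from $P_0$ by treating sleeping holders as singleton blocks. At most $B^2\tau$ means change, each by at most $s$. Hence $\sum_t\delta_t^2\le\rho$, and Lemma B.1(ii) applies.

**Step 3: few holders wake up.** Under $Q$, condition on the algorithm's randomness, the noise sequence, the bits, and the assignment of all roles outside the slot. On $\mathcal G$, the numbers of item tests and pair tests are at most
$$m_1=\frac{40T}{H(\tau+1)}\qquad\text{and}\qquad m_2=\frac{T}{\tau+1},$$
respectively. If more than $L$ holders wake up, at least $L/2$ tests succeed. For each of the first $L/2$ successes, record its type, its rank among the tests of that type, and the role of each item that wakes up.

Under $Q$, answers depend on the holders only through those already awake. By induction, the record determines the run up to its last success, and hence the items concerned. A record that prescribes the holders of $j$ roles has probability at most $(2/n)^j$. Summing over records and using (6),
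$$Q(\mathcal G,\ \text{more than }L\text{ holders wake up})\le\Big(\frac{2Bm_1}{n}+\frac{4B^2m_2}{n^2}\Big)^{L/2}\le\Big(\frac{82}{250}\Big)^{L/2}\le n^{-4}.$$
Under $P_0$, this event has probability at most $\sqrt e\,n^{-2}$. A union bound over the slots gives $P_0(\mathcal B)\le1/10+o(1)$. Together with (8), this contradicts (7). ∎

### B.3 Proof of Theorem 4.2(b)

Use a single block with $R=\lfloor n/s\rfloor$ items per slot, and put leftover items at position $0$. Independently in each slot, one uniformly chosen *marked* item has bit $1$, and the others have bit $0$. The instance is full. A proper output contains at least $\alpha s/2$ marked items, and at most two items from each slot.

Set $T_0=8T/(\alpha s)$. At most $\alpha s/4$ slots are involved in more than $T_0$ queries. Let $E_i$ be the event that slot $i$ is involved in at most $T_0$ queries and that the output contains at most two of its items, including the marked one. Lemma B.2 gives $\sum_iP(E_i)\ge\alpha s/5$, so $P(E_i)\ge\alpha/5$ for some $i$.

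Stop the run just before slot $i$ would be involved in more than $T_0$ queries. Let $Q$ be the environment in which the marked item of this slot has bit $0$. Under $Q$, this item is uniform and independent of the run. Thus $Q(E_i)\le2/R=o(1)$ and $\nu\le2T_0/R$. The means differ by at most $w$, so Lemma B.1(i) gives $T_0/R\gtrsim1+\rho$. That is, $T\gtrsim(1+\rho)n$. ∎

### B.4 Proof of Theorem 4.2(c)

Put $m=k-1$ and $t=s-m$, so that $1\le t\le m$. Split the items into $m$ consecutive classes, each of size at least $\lfloor n/m\rfloor\ge2$. Order each class uniformly at random, and let $a_i,a_i'$ be the first and last items of class $i$. Let $G$ be a uniform $t$-subset of $\{1,\dots,m\}$.

Set $D_0(u,v)=3|i-j|$ for $u$ in class $i$ and $v$ in class $j$. Let $D$ be the symmetric matrix that agrees with $D_0$ except that
$$D(a_i',a_j)=3|i-j|+\operatorname{sign}(i-j)\qquad\text{for }i\in G,\ j\ne i.$$
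Between two classes, only the innermost pair can be lowered and only the outermost pair can be raised. Moving one endpoint outward into another class increases $D$ by at least $3-2=1$. So $D$ satisfies the Robinson inequalities weakly.

The set $S=\{a_1,\dots,a_m\}\cup\{a_i':i\in G\}$ has size $s$. To see that it is separated, it remains to check moves between $a_i$ and $a_i'$ for $i\in G$. For $p=a_j$ with $j\ne i$, and for $p=a_j'$ with $j\in G\setminus\{i\}$, we have
$$D(p,a_i')-D(p,a_i)=\operatorname{sign}(i-j),$$
as required. The algorithm therefore succeeds on $D$ with probability at least $9/10$.

Let $Q$ be the environment that answers according to $D_0$. Under $Q$, the run is independent of $G$ and of the orders within classes. The output contains two items of the same class, so it is monotone with probability at most $1/2$. The two laws are thus at total variation distance at least $2/5$.

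A fixed pair is modified with probability at most $2(t/m)(2m/n)^2\le8ts/n^2$. Lemma B.1(i), with $w=1$, gives $8Tts/n^2\gtrsim1+\rho$. Since $t=s-k+1$, this proves (c). ∎

### B.5 Proof of Proposition 4.4

For $D_0(i,j)=|i-j|$, the only acceptable output is the set of all items. Now raise one uniformly chosen entry $D_0(i,j)$, with $1<i<j<n$, by $3/4$. The matrix remains pre-R with the same ordering. However, $D(i,j+1)-D(i,j)=1/4$, so the set of all items is no longer $\Delta/2$-separated.

The two laws of the run are therefore at total variation distance at least $4/5$. Under $D_0$, we have $\nu\le T/\binom{n-2}{2}$, and Lemma B.1(i) concludes. The modified difference is away from the boundary, so the argument also applies to the displayed definition of the minimal gap in [4]. ∎

## C Proof of Lemma B.3

Let $q=\lceil28/\alpha\rceil$ and $X=\{1\}\cup\{qj^2:1\le j\le L\}$. Lagrange interpolation gives coefficients $\beta_x$ such that $f(0)=\sum_{x\in X}\beta_xf(x)$ for every polynomial $f$ of degree at most $L$. Here $\beta_1=\prod_jqj^2/(qj^2-1)>0$, and
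$$|\beta_{qj^2}|=\frac1{qj^2-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{qj^2-1}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{qj^2}.$$
The negative coefficients thus have total absolute value at most $7/q\le\alpha/4$. Move them to the left-hand side. Taking $f=1$ shows that both sides then have the same total mass.

After normalization, we obtain distributions $\nu_0,\nu_1$ on $\{0,\dots,B\}$ with equal first $L$ moments, such that $\nu_0(0)\ge1-\alpha/4$ and $\nu_1(0)=0$. To sample $\mu_i$, draw $x\sim\nu_i$ and then a uniform vector with $x$ ones. Any $j\le L$ given coordinates all equal one with probability $\mathbb E\binom xj/\binom Bj$, which is the same for $i=0$ and $i=1$. By inclusion–exclusion, all marginals on $L$ coordinates agree. ∎
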